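# Presence-only data and the EM algorithm: a short proof of ascent and stationarity

Claude

*Autonomous unpublished manuscript*

SUMMARY: Ward et al. (2009) proposed an EM algorithm for maximizing the likelihood of presence-only data when the prevalence is known. We justify it with one derivative and one integral, using no general convergence theory. In any logistic model, if no M step lowers its own objective, the likelihood never decreases and the changes in the imputed responses tend to zero. If the M steps are exact, every limit point of the fits that lies in the model is stationary. For linear logistic regression with exact M steps, the score tends to zero even when the fits diverge. A ten-point example shows that the algorithm can stop at a local maximum that is not global, so the original claim cannot be read as a general guarantee of global optimality.

KEY WORDS: Presence-only data; Positive-unlabeled data; EM algorithm; Logistic model; Convergence

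## 1. Introduction

Species records often say where an organism was found and give no information on where it is absent. The analyst then compares the recorded sites with a random sample of the landscape, which contains an unknown mixture of occupied and unoccupied sites. Lancaster and Imbens (1996) studied this design for linear logistic regression. Ward et al. (2009) treated the status of each landscape site as missing and obtained an algorithm that can be wrapped around a general logistic fitting routine.

Their main result, Proposition 4, states that this algorithm maximizes the observed likelihood. They reach it through three preliminary propositions on case-control probabilities and the EM method of Dempster, Laird and Rubin (1977). The likelihood is not concave, so the statement has to be understood in the usual EM sense: the iterations climb the likelihood and their limit points are stationary. We prove it in this sense for an arbitrary model, and show in Section 4 that the unconditional global reading is false.

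The closest earlier result is Proposition 2.1 of Song and Raskutti (2020), which gives ascent and stationarity for a penalized linear version. They describe their proof as resting on Jensen's inequality and general convergence results for EM and MM algorithms. (Both papers place these proofs in supplements, and our comparison relies on their main texts.) The standard general result is that of Wu (1983). It uses Zangwill's convergence theorem for closed point-to-set maps and assumes compact level sets, which the unpenalized presence-only likelihood need not have.

The simplification here comes from measuring progress by the change in the imputed responses. Twice its squared length is a lower bound for the gain in log-likelihood. In a linear model, the same change multiplied by the transposed design matrix *is* the score. Ascent alone already has a short standard proof. The saving is that the line which gives ascent now gives stationarity as well, with no separate appeal to Jensen's inequality, closed maps or compactness.

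The ingredients have precedents. Equation (5) below is a form of Fisher's score identity. The integral in (7) is a Kullback–Leibler divergence, whose role in the EM gain is central to Chrétien and Hero (2000), and its lower bound is the binary Pinsker inequality. Kunstner, Kumar and Schmidt (2021) sum such divergences to obtain rates for EM. The algorithm is also a concave-convex procedure (Yuille and Rangarajan, 2003), an approach that Wawrzeńczyk and Mielniczuk (2022) apply to a related positive-unlabeled likelihood. Abbaszadehpeivasti, de Klerk and Zamani (2021) obtain gradient bounds for such procedures by semidefinite performance estimation, and they use the relation behind our Proposition 3(c). The limiting argument in Proposition 3(b) is familiar from Razaviyayn, Hong and Luo (2013). Our contribution is a short, self-contained arrangement of these ideas for the presence-only problem.

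## 2. The presence-only problem and the EM algorithm

Let $y\in\{0,1\}$ indicate presence at a site with covariates $\mathbf x$, and write

$$\mathbb P(y=1\mid\mathbf x)=\sigma(\eta(\mathbf x)),\qquad \sigma(u)=\frac{e^u}{1+e^u}.$$

The data are $n_p\ge1$ sites drawn at random from the occupied sites, labeled $z=1$, and $n_u\ge1$ background sites drawn at random from the landscape, labeled $z=0$. The prevalence $\pi=\mathbb P(y=1)\in(0,1)$ is known throughout. Put

$$n=n_p+n_u,\qquad c=\frac{n_p}{\pi n_u},\qquad b=\log(1+c).$$

We identify a fit with the vector $\eta\in\mathbb R^n$ of values $\eta_i=\eta(\mathbf x_i)$. A *model* is any set $\mathcal F\subseteq\mathbb R^n$ of such vectors, so linear, additive and tree models are all covered.

The function to be maximized over $\mathcal F$ is the observed likelihood, equation (4) of Ward et al., which we derive in Section 3. With $p_i=\sigma(\eta_i)$, it is

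$$L(\eta)=\prod_{i=1}^n\frac{(cp_i)^{z_i}}{1+cp_i}. \tag{1}$$

Each factor is a probability, so $\ell=\log L\le0$. Explicitly,

$$\ell(\eta)=\sum_i\Big\{z_i(\eta_i+\log c)+(1-z_i)\log(1+e^{\eta_i})-\log(1+e^{\eta_i+b})\Big\}. \tag{2}$$

### 2.1 *The EM procedure*

The algorithm, shown in Figure 1, alternates between the imputation

$$\hat y_i(\eta)=z_i+(1-z_i)\,\sigma(\eta_i) \tag{3}$$

and maximization of the logistic log-likelihood with responses $w$ and offset $b$,

$$Q(\eta;w)=\sum_i\Big\{w_i(\eta_i+b)-\log(1+e^{\eta_i+b})\Big\}. \tag{4}$$

> (1) Take $\eta^{(0)}\in\mathcal F$ and set $\hat y^{(0)}=\hat y(\eta^{(0)})$.
>
> (2) For $k=1,2,\dots$:
>
> - *M step:* choose $\eta^{(k)}\in\mathcal F$ to maximize $Q(\,\cdot\,;\hat y^{(k-1)})$.
> - *E step:* set $\hat y^{(k)}=\hat y(\eta^{(k)})$.

Figure 1: The algorithm of Ward et al. Their starting values correspond to the constant fit $\eta^{(0)}_i=\operatorname{logit}\pi$. Fitting $\eta+b$ and then subtracting $b$ is their case-control adjustment.

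The algorithm presupposes that each M step has a solution. For a linear model $\eta=X\theta$, it is enough that the background rows of $X$ have full column rank. Every term of (4) is then at most zero, and each background term tends to $-\infty$ as $|\eta_i|\to\infty$, because $0<w_i<1$.

### 2.2 *A simple example*

Suppose the sites fall into fixed habitat classes, each containing a background site, and that $\eta$ takes a free value in each class. Consider a class with $a$ presences and $m\ge1$ background sites. The M step solves

$$\sigma(\eta^{(k)}+b)=\frac{a+m\,\sigma(\eta^{(k-1)})}{a+m}.$$

In terms of the odds $t_k=\exp\eta^{(k)}$, this is the affine recursion

$$t_k=\frac{a+(a+m)t_{k-1}}{m(1+c)}.$$

Hence $t_k\to a/(cm-a)$ if $a<cm$, and $t_k\to\infty$ otherwise. The fitted probability therefore tends to $\min\{1,a/(cm)\}$. This value maximizes the class's factor $(cp)^a/(1+cp)^{a+m}$ in (1) over $0\le p\le1$.

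In this model, then, the likelihood converges to its supremum from every start. The example also shows that a general argument should allow the fits to diverge.

## 3. Details and proof

We first confirm that (1) is the observed likelihood and that Figure 1 is its EM algorithm. As in Ward et al., likelihoods are products of conditional probabilities given the covariates in the pooled sample, with $\pi$ held fixed.

PROPOSITION 1: The observed likelihood is (1). The full log-likelihood is $Q(\eta;y)$ plus a term free of $\eta$, and the conditional mean of $y_i$ given $(z_i,\mathbf x_i)$ is (3).

*Proof.* Let $f$ be the covariate density of the landscape and let $p=\sigma(\eta(\mathbf x))$. Occupied sites have covariate density $pf/\pi$. In the pooled sample, the outcomes $(z,y)=(1,1),(0,1),(0,0)$ at $\mathbf x$ therefore have probabilities in the ratio

$$n_p\,pf/\pi\;:\;n_u\,pf\;:\;n_u(1-p)f\;=\;cp:p:1-p\;=\;ce^\eta:e^\eta:1.$$

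The middle ratio gives (1) and (3). The last gives

$$\log\mathbb P(z,y\mid\mathbf x)=z\log c+y\eta-\log(1+e^{\eta+b}),$$

which is the summand of $Q(\eta;y)$ plus $z\log c-yb$. ∎

Since $Q(\eta;y)$ is affine in $y$, taking its conditional expectation amounts to substituting (3). This identifies the two steps of Figure 1. The rest of the argument uses only formulas (2)–(4).

PROPOSITION 2: For all $\eta,\eta',w\in\mathbb R^n$, with gradients taken in $\eta$,

$$\nabla\ell(\eta)-\nabla Q(\eta;w)=\hat y(\eta)-w, \tag{5}$$

$$\ell(\eta')-\ell(\eta)\;\ge\;Q(\eta';\hat y(\eta))-Q(\eta;\hat y(\eta))+2\,\|\hat y(\eta')-\hat y(\eta)\|^2. \tag{6}$$

*Proof.* Subtract (4) from (2). The last terms cancel, and differentiating what remains gives (5).

Now put $w=\hat y(\eta)$ and $w'=\hat y(\eta')$, and integrate (5) from $\eta$ to $\eta'$ one coordinate at a time. An observed presence contributes zero. With the substitution $v=\sigma(u)$, a background site contributes

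$$\int_{\eta_i}^{\eta_i'}\{\sigma(u)-w_i\}\,du=\int_{w_i}^{w_i'}\frac{v-w_i}{v(1-v)}\,dv\;\ge\;2(w_i'-w_i)^2, \tag{7}$$

because $v(1-v)\le\frac14$. This holds for either order of the limits, since $v-w_i$ has the sign of $w_i'-w_i$ between them. Summing over $i$ gives (6). ∎

Call $\eta\in\mathcal F$ a *fixed point* if it maximizes $Q(\,\cdot\,;\hat y(\eta))$ over $\mathcal F$. Call it *stationary* if $\ell$ has nonpositive one-sided derivative along every differentiable path in $\mathcal F$ that starts at $\eta$. In a linear model, this says that the score is zero.

PROPOSITION 3 (main result): Let $\mathcal F$ be any model, and let $\eta^{(0)},\eta^{(1)},\ldots\in\mathcal F$, with $\hat y^{(k)}=\hat y(\eta^{(k)})$.

(a) Suppose $Q(\eta^{(k)};\hat y^{(k-1)})\ge Q(\eta^{(k-1)};\hat y^{(k-1)})$ for all $k\ge1$, as is the case in Figure 1. Then $\ell(\eta^{(k)})$ is nondecreasing and convergent, and

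$$\sum_{k\ge1}\|\hat y^{(k)}-\hat y^{(k-1)}\|^2\le-\tfrac12\,\ell(\eta^{(0)}).$$

(b) Suppose every M step is an exact maximization, as in Figure 1. Then the likelihood rises strictly at each step taken from a point that is not fixed, and every limit point of the iterates in $\mathcal F$ is a fixed point. All fixed points are stationary, and all global maximizers of $\ell$ over $\mathcal F$ are fixed points.

(c) If the M steps are exact and $\mathcal F=\{X\theta:\theta\in\mathbb R^d\}$, then the score satisfies

$$X^T\nabla\ell(\eta^{(k)})=X^T(\hat y^{(k)}-\hat y^{(k-1)})\longrightarrow0,$$

whether or not the iterates are bounded.

*Proof.* (a) By (6), step $k$ raises $\ell$ by at least $2\|\hat y^{(k)}-\hat y^{(k-1)}\|^2$. Sum over $k$ and use $\ell\le0$.

(b) A step from a point that is not fixed raises $Q$ strictly, and hence raises $\ell$ strictly by (6).

Suppose $\eta^{(k)}\to\bar\eta\in\mathcal F$ along a subsequence. Along it, $\hat y^{(k)}\to\hat y(\bar\eta)$, and so $\hat y^{(k-1)}\to\hat y(\bar\eta)$ by (a). For each $\zeta\in\mathcal F$, pass to the limit in

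$$Q(\eta^{(k)};\hat y^{(k-1)})\ge Q(\zeta;\hat y^{(k-1)}).$$

This shows that $\bar\eta$ is fixed.

At a fixed point $\eta$, the function $Q(\,\cdot\,;\hat y(\eta))$ is maximal over $\mathcal F$ and, by (5), has the same gradient as $\ell$. So $\eta$ is stationary. Finally, if $\eta$ maximizes $\ell$, then (6) shows that no $\eta'\in\mathcal F$ can raise $Q(\,\cdot\,;\hat y(\eta))$.

(c) The M step satisfies $X^T\nabla Q(\eta^{(k)};\hat y^{(k-1)})=0$. Multiply (5) by $X^T$ and apply (a). ∎

In particular, the exact algorithm maximizes the likelihood globally whenever its iterates have a limit point in $\mathcal F$ and every stationary point is a global maximizer.

### 3.1 *Stepwise and penalized procedures*

Part (a) covers E steps interleaved with boosting steps, provided that each block of boosting steps does not lower $Q$ on the full training data. It also bounds the time needed to meet a stopping rule. At the constant start $\operatorname{logit}\pi$,

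$$-\ell(\eta^{(0)})=n_p\log(n/n_p)+n_u\log(n/n_u)\le n\log2.$$

So at least one of the first $K$ iterations satisfies

$$\frac1n\|\hat y^{(k)}-\hat y^{(k-1)}\|^2\le\frac{\log2}{2K},$$

whatever the covariates, the model or the prevalence. We do not claim stationarity for inexact steps, since a step that does nothing also meets the hypothesis of (a).

For a penalized linear model, let $J:\mathbb R^d\to[0,\infty)$ be convex, and subtract $J(\theta)$ from both $\ell$ and $Q$. Their difference is unchanged, $\ell-J\le0$, and $J$ is continuous. The proofs of (a) and of the limit-point statement in (b) therefore apply in terms of $\theta$. With exact M steps, every limit point $\bar\theta$ satisfies $X^T\nabla\ell(X\bar\theta)\in\partial J(\bar\theta)$. This includes the lasso and group-lasso EM algorithm of Song and Raskutti.

## 4. Example: a local maximum

Stationarity in Proposition 3 cannot be replaced by global optimality, even for linear logistic regression with the recommended start.

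PROPOSITION 4: Let $\pi=1/5$ and $\eta(x)=\alpha+\beta x$. Take presences at $x=-1,0,0,0,0$ and background sites at $x=-1,-1,-1,0,2$. The likelihood attains its global maximum. However, the algorithm started at $\operatorname{logit}\pi$ stays forever at a strict local maximum with a smaller likelihood.

*Proof.* Here $c=5$ and $\sigma(\eta_i^{(0)}+b)=3/5$. At $\eta^{(0)}$, the residuals $\hat y^{(0)}_i-3/5$ equal $2/5$ for presences and $-2/5$ for background sites. The two samples have the same size and the same sum of $x$, so the M-step score vanishes. Since $Q$ is strictly concave in $(\alpha,\beta)$, the algorithm never moves.

By (5), the score of $\ell$ vanishes there too. The Hessian of $\ell$ in $\eta$ is diagonal, with entries $\{4(1-z_i)-6\}/25<0$. Thus $\eta^{(0)}$ is a strict local maximum, and $L(\eta^{(0)})=2^{-10}$.

Writing $q_x=5\sigma(\eta(x))$, we have

$$L=\frac{q_{-1}}{(1+q_{-1})^4}\cdot\frac{q_0^4}{(1+q_0)^5}\cdot\frac1{1+q_2}.$$

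The first factor has maximum $27/256$, at $q_{-1}=1/3$. The second has maximum $256/3125$, at $q_0=4$. The choice $\alpha=\log4$, $\beta=\log56$ attains both, and the third factor always exceeds $1/6$. This choice therefore gives

$$L>\frac{9}{6250}>2^{-10}.$$

It remains to show that the supremum is attained. An unbounded parameter sequence has a subsequence along which $\eta(-1)$ and $\eta(0)$ have limits in $[-\infty,\infty]$, not both finite. There are three cases.

- If either limit is $-\infty$, then $L\to0$.
- If $\eta(-1)\to\infty$, then $\limsup L\le(5/6^4)(256/3125)<9/6250$.
- Otherwise $\eta(-1)$ is bounded and $\eta(0)\to\infty$. Then $\eta(2)=3\eta(0)-2\eta(-1)\to\infty$, and $\limsup L\le9/6250$.

Every maximizing sequence is therefore bounded, and continuity of $L$ completes the proof. ∎

## 5. Conclusions

The score of the observed likelihood differs from the score of the M step by the change in the imputed responses. Integrating this identity shows that the algorithm of Ward et al. climbs the likelihood and that those changes tend to zero. With exact M steps, it also shows that limit points in the model are stationary and that, in linear models, the score tends to zero.

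Global maximization needs further structure, such as that of Section 2.2. In other models, it is prudent to run the algorithm from several starting fits.
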